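# The Minimax Value of the Noise-Free Multi-Armed Bandit Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura, Helmbold and Warmuth proved that the minimax expected number of mistakes in the $T$-round, $K$-armed bandit game with $\{0,1\}$-losses, an adaptive adversary and $\alpha$ lossless arms is $K-\alpha-\Theta(1/T)$. We show that it is exactly $K-\alpha-\alpha(K-\alpha)/(T-K+2\alpha+1)$ once $T$ exceeds an explicit threshold. We also determine its distance from $K-\alpha$ up to a factor $1+o(1)$, uniformly in $K$ and $\alpha$. For all parameters, we find the exact minimax probability of making at least $j$ mistakes.

*Keywords:* online learning, bandit problem, mistake bound, minimax strategy, reservoir sampling

## 1. Introduction

In the *noise-free multi-armed bandit game* of Nakamura, Helmbold and Warmuth [1], a player chooses one of $K$ arms in each of $T$ rounds and sees only that arm's loss, which is $0$ or $1$. A loss of $1$ is a mistake. The adversary may react to the player's earlier choices, but at least $\alpha$ arms must never receive a loss. A player who abandons an arm after a mistake errs at most $K-\alpha$ times. The question is how far below $K-\alpha$ the minimax expected number of mistakes $L^*(K,T,\alpha)$ lies.

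The best bounds that we know of are those of [1]. They give $L^*=K-\alpha-\Theta(1/T)$ for fixed $K$ and $\alpha$, with the coefficient of $1/T$ lying between $\alpha$ and $\bigl(\sum_{j=\alpha}^{K-1}\sqrt j\bigr)^2$, and they match only for $\alpha=K-1$. They say less when $K$ grows with $T$. For $\alpha=1$ and $T=K$, they place $L^*$ between $(K-1)/2$ and $K-O(1)$.

Other work does not reach this level of detail. Abernethy and Warmuth [2] asked for minimax strategies in bandit games where the loss of the best arm is bounded. The small-loss lower bound of Gerchinovitz and Lattimore [3] requires that this bound be at least $K/2$. The bandit mistake bounds of Filmus, Hanneke, Mehalel and Moran [4] for expert advice are tight up to constant factors and do not involve the horizon.

Our main result (Theorem 5) is that

$$
L^*(K,T,\alpha)=K-\alpha-\frac{\alpha(K-\alpha)}{T-K+2\alpha+1}\qquad\text{for all } T\ge (K-\alpha)^3\binom K\alpha. \tag{1}
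$$

For example, the game with three arms, one of them lossless, has value $2-2/T$ for $T\ge24$. Three further results cover shorter horizons.

* For all $K,T,\alpha$ and $j$, we find the minimax probability of at least $j$ mistakes. A single player, who knows none of $T,\alpha,j$, attains it (Theorem 3).
* Formula (1) holds with an explicit error of order $T^{-3}$ for every $T\ge K-\alpha$ (Theorem 4).
* We determine $K-\alpha-L^*$ within absolute constant factors for all parameters, and within a factor $1+o(1)$ as $T\to\infty$, uniformly in $K$ and $\alpha$ (Theorem 6).

We also settle both open problems of [1]. Their conjecture on the survival game is true (Theorem 2). Knowing $\alpha$ does help the player, but only by $O(T^{-3})$ expected mistakes (Sec. 5.1).

Like [1], we first solve an auxiliary game. Theirs ends at the first mistake, and their algorithms restart it repeatedly. Ours ends at the $N$th round *without* a mistake, so no restart is needed. Our player agrees with GradSticking of [1] until the first mistake. It comes from viewing that algorithm as reservoir sampling [5], in the well-known form that uses random keys. Reservoir sampling against adaptive adversaries was studied for a different objective by Ben-Eliezer and Yogev [6]; we do not use their results.

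Sec. 2 fixes notation. Sec. 3 solves the auxiliary games, and Sec. 4 treats the $T$-round game. Sec. 5 discusses unknown $\alpha$ and compares the bounds, and Sec. 6 states what remains open.

## 2. Problem Setting

Let $[n]=\{1,\dots,n\}$, $1\le\alpha<K$ and $m=K-\alpha$. In round $t$ the adversary picks $\boldsymbol\ell_t\in\{0,1\}^K$, knowing the earlier choices $I_1,\dots,I_{t-1}$. The player picks $I_t$, possibly at random, and observes $\ell_{t,I_t}$. The round is a *mistake* if this loss is $1$ and a *success* otherwise.

Arm $i$ is *polluted in round $t$* if $\ell_{s,i}=1$ for some $s\le t$, and *clean* otherwise. At most $m$ arms may ever be polluted, and the others are *lossless*. A polluted arm may have loss $0$ again later. An arm is *live* as long as no mistake has been made on it.

Let $M$ be the number of mistakes in $T$ rounds, let $L^*$ be the minimax value of $\mathbb E[M]$, and put

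$$\Delta=m-L^*.$$

Against a fixed player, a randomized adversary is a mixture of deterministic ones. So we may use deterministic adversaries in upper bounds on $L^*$ and randomized ones in lower bounds.

The *stopped game* with parameter $N\ge1$ has the same rules, but ends at the $N$th success. Let $X_N$ be its number of mistakes. We continue a $T$-round adversary beyond round $T$ with zero loss vectors, and a $T$-round player arbitrarily. If the $N$th success occurs by round $T$, then $X_N\le M\le T-N$. Otherwise $T-N+1\le M\le X_N$. Hence

$$
\min\{X_N,\,T-N+1\}\le M\le\max\{X_N,\,T-N\}. \tag{2}
$$

The answer will involve the following distribution. Shuffle $K+N-1$ cards, $m$ of which are marked. Let $D_N$ be the number of marked cards after the $N$th unmarked card, which is also the $\alpha$th unmarked card from the end. Then

$$
P\{D_N=x\}=\binom{x+\alpha-1}{x}\binom{m-x+N-1}{m-x}\Big/\binom{K+N-1}{m}. \tag{3}
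$$

This is the beta-binomial law: $D_N$ is binomial with $m$ trials and a success probability drawn from $\mathrm{Beta}(\alpha,N)$. Its mean is $\mu_N=\alpha m/(N+\alpha)$, and

$$
\mathbb E\prod_{i=0}^{k-1}(D_N-i)=\prod_{i=0}^{k-1}\frac{(m-i)(\alpha+i)}{N+\alpha+i}\le\mu_N^k\prod_{i=0}^{k-1}\Bigl(1+\frac i\alpha\Bigr)\le k!\,\mu_N^k. \tag{4}
$$

Both sides' algorithms use the same bookkeeping. Initially arm $i$ *holds* card $i$. In each round, the card held by the chosen arm is *played*. After the $s$th success, the chosen arm discards its card and holds card $K+s$ from the next round on. After a mistake, it keeps its card. Only the cards in $[K+N-1]$ are held during the stopped game.

## 3. Exact Solutions of the Stopped Game and the Survival Game

We begin with the adversary.

> **Algorithm 1: Adversary MarkedDeck$(N)$**
>
> Mark a uniformly random set of $m$ cards in $[K+N-1]$.
>
> In each round, give loss $1$ to exactly those arms that hold a marked card.

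A marked card never leaves its arm, so at most $m$ arms are polluted.

**Lemma 1.** *Against MarkedDeck$(N)$, every player has $P\{X_N\ge j\}\ge P\{m-D_N\ge j\}$ for all $j$.*

(Proof) We may assume that the player is deterministic. List the cards of $[K+N-1]$ in the order in which they are first played in the stopped game, followed by the unplayed ones in numerical order. Each entry of the list is determined by the marks of the preceding entries. Hence the marks along the list are uniformly shuffled. If the $N$th success occurs, then every marked card before the $N$th unmarked one has caused a mistake. If it never occurs, then $X_N=\infty$. □

The player ranks the cards at random.

> **Algorithm 2: Player Reservoir**
>
> Give each card $x$ an independent key $U_x$, uniform on $(0,1)$.
>
> In each round, choose the live arm whose card has the smallest key.

Fix a deterministic adversary. The history $h_t=(I_1,\dots,I_t)$ determines the loss vectors and the cards held up to round $t+1$. We also write $h_t$ for the event that this history occurs. After round $t\ge1$, a card is *waiting* if it is held by a live arm other than $I_t$. It is *fresh* if it was not held in any of the rounds $1,\dots,t$. Every card is played, waiting or fresh.

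**Lemma 2.** *The event $h_t$ depends only on the relative order of the keys of the played and waiting cards. On this event the following hold.*

*(a) Every waiting card has a larger key than every played card.*

*(b) Permuting the keys of the waiting cards preserves $h_t$.*

*(c) If $x<y$ are unplayed and $U_x<U_y$, then swapping these two keys preserves $h_t$.*

(Proof) The event $h_t$ is the conjunction of the inequalities $U_p<U_z$, where $p$ is the card played in some round up to $t$ and $z$ is the card of another live arm in that round. This gives the first claim.

We prove (a) by induction on $t$. The card played in round $t$ is below all cards that are now waiting. The cards played earlier are below all cards that were waiting after round $t-1$. A newly dealt card becomes waiting only if it is above one of the latter, namely the one played in round $t$. This proves (a), and (b) follows.

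For (c), raising the key of the unplayed card $x$ violates no inequality. Since $x<y$, card $x$ was held by a live arm in every round in which $y$ was held. So the old key of $x$ satisfies every inequality required of $y$. □

Now fix $N$. For $B\subseteq[K+N-1]$ with $|B|\le m$, let $Y(B)$ be the number of cards in $B$ whose key exceeds the $\alpha$th largest key in $[K+N-1]\setminus B$. When the cards are sorted by decreasing key, the $\alpha$th card outside $B$ is in position $Y(B)+\alpha$. So $Y(B)$ does not decrease when a card is added to $B$, or when a card of $B$ is replaced by one with a larger key. For a fixed set $B$ of size $m$, $Y(B)$ is distributed as $D_N$.

We describe an arbitrary adversary by a changing set of this kind. Let $\nu\le N+m$ be the round of the $N$th success, and let $m-f_t$ be the number of arms polluted in round $t$. For $t\le\nu$, let $F_t$ be the set of cards held by these arms in round $t$, and put

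$$
B_t=F_t\cup\{\text{the } f_t \text{ highest-numbered cards of } [K+N-1]\setminus F_t \text{ not played before round } t\}.
$$

The $\alpha+f_t$ clean arms hold unplayed cards outside $F_t$. Thus $B_t$ is well defined, $|B_t|=m$, and at least $\alpha$ clean arms hold cards outside $B_t$. The set $B_t$ is determined by $h_{t-1}$.

**Lemma 3.** *Let $g$ be nondecreasing, and let $\rho$ be a stopping time for $(h_t)$ with $1\le\rho\le\nu$. Then $\mathbb E\,g(Y(B_\rho))\ge\mathbb E\,g(D_N)$.*

(Proof) The set $B_1$ is not random. By telescoping, it suffices to show that

$$\mathbb E[g(Y(B_{t+1}))\mid h_t]\ge\mathbb E[g(Y(B_t))\mid h_t]$$

for each history with $t<\nu$.

Let $p$ be the card played in round $t$. If the round is a success, put $B=B_t\setminus\{p\}$ and $F=F_t\setminus\{p\}$. Otherwise put $B=B_t$ and $F=F_t$. If $p\in B_t$, then $\alpha$ clean arms hold cards outside $B_t$ with keys above $U_p$. So $Y(B)=Y(B_t)$ in all cases.

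Let $\Pi$ be the set of cards in $[K+N-1]\setminus F$ that are unplayed after round $t$. Then $B=F\cup S$, where $S$ consists of the $|S|$ highest-numbered cards of $\Pi$. Also $B_{t+1}=F\cup S'$ for some $S'\subseteq\Pi$ with $|S'|\ge|S|$. Hence $B_{t+1}$ is obtained from $B$ by replacing unplayed cards with lower-numbered unplayed cards, and then adding cards. Additions do not decrease $Y$.

Consider one replacement, from $A$ to $A'=(A\setminus\{y\})\cup\{x\}$ with $x<y$, and let $\psi=g(Y(A'))-g(Y(A))$. We have $\psi\ge0$ when $U_x>U_y$. Swapping $U_x$ and $U_y$ preserves measure and changes the sign of $\psi$. By Lemma 2(c), the swap maps $h_t\cap\{U_x<U_y\}$ into $h_t\cap\{U_x>U_y\}$. Therefore $\mathbb E[\psi\mid h_t]\ge0$. □

**Theorem 1.** *For all $N$ and $j$, the minimax value of $P\{X_N\ge j\}$ is $P\{m-D_N\ge j\}$. Reservoir and MarkedDeck$(N)$ are optimal strategies.*

(Proof) By Lemma 1, only the guarantee for Reservoir is needed. The set $B_\nu$ contains the $X_N$ cards on which mistakes were made. We claim that

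$$
\text{no card on which a mistake was made before round }\nu\text{ is counted in } Y(B_\nu). \tag{5}
$$

Indeed, after the last such mistake there are $K-X_N$ waiting cards, and at most $m-X_N$ of them belong to $B_\nu$. By Lemma 2(a), at least $\alpha$ cards outside $B_\nu$ therefore lie above all the mistake cards.

Thus $Y(B_\nu)\le m-X_N$. Apply Lemma 3 with $\rho=\nu$ and with $g$ the indicator of $(m-j,\infty)$. □

**Remark 1.** Reservoir can be run without keys. By Lemma 2, it chooses a uniformly random live arm at the start and after each mistake. After the $s$th success, it moves to each other live arm with probability $1/(K+s)$ and stays otherwise. It differs from RepGradSticking of [1] in that the denominator $K+s$ is not reset after a mistake.

We close this section with the survival game $G(T,K,k)$ of [1]. There the adversary uses zero losses until a round of its choice, and from then on gives loss $1$ to a fixed set $S$ of $k<K$ arms. Theorem 1 of [1] gives a player who avoids all mistakes with probability at least $(K-k)/(K+(T-1)k)$. This bound is conjectured there to be tight.

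**Theorem 2.** *The minimax no-mistake probability of $G(T,K,k)$ is $\dfrac{K-k}{K+(T-1)k}$.*

(Proof) Let $Z=\binom Kk+(T-1)\binom{K-1}{k-1}$. With probability $\binom Kk/Z$, the adversary starts in round $t=1$ with a uniformly random $S$. For each $t\in\{2,\dots,T\}$, with probability $\binom{K-1}{k-1}/Z$, it starts in round $t$ with a uniformly random $S\ni I_{t-1}$.

Fix a deterministic player, and let $i_1,\dots,i_T$ be its choices under zero losses. There are $Z$ possible pairs $(t,S)$, all equally likely. The player survives only if $S$ avoids $i_t,\dots,i_T$. In that case $i_T\notin S$, and $t-1$ is the last round with a choice in $S$ (or $0$ if there is none). So $S$ determines $t$, and the survival probability is at most

$$\binom{K-1}{k}\Big/Z=\frac{K-k}{K+(T-1)k}.$$

Averaging extends this bound to randomized players. □

## 4. Minimax Mistakes in the Noise-Free Bandit Game

The stopped game gives every tail probability of the $T$-round game.

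**Theorem 3.** *For all $K,T,\alpha$ and $1\le j\le\min\{T,m\}$, the minimax value of $P\{M\ge j\}$ is*

$$
P\{m-D_{T-j+1}\ge j\}=\sum_{i=j}^{m}\binom Ti\binom{K-j}{m-i}\Big/\binom{K+T-j}{m}.
$$

*Reservoir attains all these values simultaneously.*

(Proof) For $N=T-j+1$, Ineq. (2) shows that $M\ge j$ if and only if $X_N\ge j$. Apply Theorem 1. For the formula, at least $j$ marked cards precede the $N$th unmarked card exactly when at least $j$ of the first $T$ cards are marked. □

The case $j=1$ shows that the no-mistake bound in Lemma 2 of [1] is tight. The optimal adversary depends on $j$, however, so summing these values gives only an upper bound on $L^*$. A two-sided bound follows at once from Ineq. (2) and Theorem 1.

**Corollary 1.** *For every $N\ge1$,*

$$\mathbb E\min\{D_N,\;m-T+N\}\le\Delta\le\mathbb E\max\{D_N,\;m-T+N-1\}.$$

For $T\ge m$, define

$$d=\mu_{T-m+1}=\frac{\alpha(K-\alpha)}{T-K+2\alpha+1}.$$

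**Theorem 4.** *For every $T\ge m$,*

$$m-d\le L^*\le m-d+\frac{2d^2+3d^3}{T+1},$$

*and Reservoir guarantees the upper bound.*

(Proof) Let $N=T-m+1$. Corollary 1 gives $\Delta\le\mathbb E D_N=d$.

For $n\ge N$ and $0\le x\le m$, Eq. (3) gives

$$
\frac{P\{D_{n+1}=x\}}{P\{D_n=x\}}=\frac{m-x+n}{n}\cdot\frac{n+\alpha}{m+n+\alpha}\ge\frac{m-x+n}{m+n}\ge1-\frac{x}{T+1}.
$$

By Theorem 3 and Bernoulli's inequality, Reservoir satisfies

$$
\mathbb E[m-M]\ge\sum_{i=0}^{m-1}P\{D_{N+i}>i\}\ge\sum_{x=1}^mP\{D_N=x\}\sum_{i=0}^{x-1}\Bigl(1-\frac{ix}{T+1}\Bigr)=d-\frac{\mathbb E[D_N^2(D_N-1)]}{2(T+1)}.
$$

Since $x^2(x-1)=x(x-1)(x-2)+2x(x-1)$, the last expectation is at most $6d^3+4d^2$ by (4). □

To remove the error term, the player stops switching voluntarily at the $N$th success.

> **Algorithm 3: Player Reservoir&Stick$(N)$**
>
> Run Reservoir, but give key $0$ to every card $x\ge K+N$.

This player agrees with Reservoir through round $\nu$, so Lemmas 2 and 3 and statement (5) still apply up to that round. The adversary could now save some clean arms until the player has stopped switching. The next proof shows that this does not pay, because too few rounds remain to use them all.

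**Theorem 5.** *If $T\ge m^3\binom K\alpha$, then*

$$L^*(K,T,\alpha)=K-\alpha-\frac{\alpha(K-\alpha)}{T-K+2\alpha+1}.$$

*With $N=T-m+1$, Reservoir&Stick$(N)$ and MarkedDeck$(N)$ are optimal strategies.*

(Proof) MarkedDeck$(N)$ forces $\mathbb E M\ge m-d$ by Lemma 1 and Ineq. (2). We show that Reservoir&Stick$(N)$ has $\mathbb E[m-M]\ge d$ against any deterministic adversary.

Let $r_t$ be $N-1$ minus the number of successes before round $t$. For $t\le\nu$, this is the number of cards of $[K+N-1]$ that are fresh after round $t$. Since $T\ge2m$, we have $f_1\le m\le r_1$. Also $r_{\nu+1}=-1$. So

$$\rho=\min\{t\ge1: f_{t+1}>r_{t+1}\}$$

satisfies $\rho\le\nu$. It is a stopping time because $h_t$ determines $\boldsymbol\ell_{t+1}$. From

$$f_{\rho+1}\le f_\rho\le r_\rho\le r_{\rho+1}+1\le f_{\rho+1}$$

we see that round $\rho$ is a success and that $f_{\rho+1}=f_\rho=r_\rho$. Call this common value $f$, and write $Y=Y(B_\rho)$. Lemma 3 gives $\mathbb EY\ge d$, so it suffices to prove

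$$
\mathbb E[m-M-Y\mid h_\rho]\ge0. \tag{6}
$$

*Case $f=0$.* Here $\rho=\nu$ and $B_\nu=F_\nu$, and the $\alpha$ clean arms are lossless. Let $u$ be the smallest of their keys in round $\nu$. From round $\nu$ on, some lossless arm always holds a key of at most $u$. The cards counted in $Y$ have keys above $u$, and by (5) they are held by live polluted arms. These arms are never chosen again. Hence $M\le m-Y$.

*Case $f\ge1$.* Condition on $h_\rho$ throughout. The set $B_\rho$ consists of $F_\rho$ and the $f$ fresh cards of $[K+N-1]$. Let $a_1,\dots,a_n$, where $n\le K-1$, be the arms that hold waiting cards, in increasing order of key. Call such an arm *good* if it is clean in round $\rho$. The number $c$ of good arms is at least $\alpha+f-1\ge\alpha$.

Let $\mathcal L$ be the event that all $f$ fresh keys are below all waiting keys. By Lemma 2, a given fresh key exceeds some waiting key with probability $n/(K+N-f)$. Therefore

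$$
\varepsilon:=1-P(\mathcal L)\le\frac{m(K-1)}{K+N-m}. \tag{7}
$$

On $\mathcal L$, the player goes through the list $I_\rho,a_1,\dots,a_n$ from round $\rho+1$ on, and advances only after a mistake. By Lemma 2(b), the order $a_1,\dots,a_n$ is uniformly random given $\mathcal L$.

Moreover, on $\mathcal L$ the waiting cards have the $n$ largest keys. So $Y$ counts the arms that are not good and that come after the $\alpha$th good arm from the end. Only $\alpha-1$ good arms follow that good arm, so the player meets a lossless arm no later than there. Thus

$$
M\le m-Y\quad\text{on }\mathcal L. \tag{8}
$$

We now bound from below the probability that (8) is strict. Let $\mathcal A$ be the event that the last $\alpha$ arms of the list are good. Then $P(\mathcal A\mid\mathcal L)=\binom c\alpha/\binom n\alpha$, and $Y=0$ on $\mathcal A\cap\mathcal L$. Say that the adversary *anticipates* in a round $t$ with $\rho<t\le T$ if it gives loss $1$ to a good arm that was not chosen in rounds $\rho+1,\dots,t-1$.

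On $\mathcal L$, the adversary cannot reach $M=m$ without anticipating. To see this, note that rounds $1,\dots,\rho$ contain $N-f$ successes, so $\rho\le N-f+m\le T$. If $M=m$, the game has $N-1$ successes, of which $f-1$ come after round $\rho$. Also, mistakes are made on $f$ arms that were clean in round $\rho$. Without anticipation, each of these arms gives a success when it is first chosen after round $\rho$. For a good arm this holds by definition. For $I_\rho$ it holds because that arm is chosen in round $\rho+1$ and $f_{\rho+1}=f_\rho$. This makes $f$ successes, a contradiction.

Now suppose that the adversary anticipates. Consider the first such round, and let $a$ be the lowest-numbered arm that witnesses it. The player has not yet reached the last $\alpha$ arms, since otherwise $a$ would be an $(m+1)$th polluted arm. Given $\mathcal A\cap\mathcal L$ and the history before this round, the good arms not yet chosen are in uniformly random order, and there are at most $c$ of them. So $a$ is among the last $\alpha$ arms with probability at least $\alpha/c$. In that event a lossless arm precedes the last $\alpha$ arms, the polluted arm $a$ is never reached, and $M<m$.

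The last two paragraphs give $P\{M<m\mid\mathcal A\cap\mathcal L\}\ge\alpha/c$. Put $b=\binom{K-1}\alpha$. Given $\mathcal L$, Ineq. (8) is strict with probability at least

$$\frac\alpha c\binom c\alpha\Big/\binom n\alpha=\binom{c-1}{\alpha-1}\Big/\binom n\alpha\ge\frac1b.$$

Outside $\mathcal L$ we have $m-M-Y\ge-m$. The left side of (6) is therefore at least $(1-\varepsilon)/b-\varepsilon m$, which is nonnegative if $\varepsilon(1+mb)\le1$. By (7), it remains to check that

$$T+K-2m+1\ge m(K-1)(1+mb).$$

Since $T\ge m^3\binom K\alpha=m^2Kb$, it is enough that $m^2b+K-2m+1\ge m(K-1)$. For $m=1$ this reads $K\ge K-1$. For $m\ge2$ we have $b\ge K-1\ge2$, so $m^2b\ge m(K-1)+2m$. □

We next let $K$ and $\alpha$ vary freely with $T$. Put $\tau=T-m+\alpha$, which may be negative, and define

$$
\delta=\frac{\sqrt{\tau^2+4\alpha m}-\tau}{2},\qquad
\Psi=\inf_{u>0}\mathbb E\max\Bigl\{\frac{m\Gamma}{u},\;u-\tau\Bigr\},
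$$

where $\Gamma$ is a sum of $\alpha$ independent exponential variables of mean $1$. Equivalently, $\Psi=\sqrt m\,\phi_\alpha(\tau/\sqrt m)$ with

$$\phi_\alpha(x)=\inf_{v>0}\mathbb E\max\{\Gamma/v,\;v-x\}.$$

The range $T=m+O(\sqrt m)$ with bounded $\alpha$ needs a different player, who is analyzed in Appendix A.

**Proposition 1.** *If $\alpha$ is fixed, $K\to\infty$ and $(T-m)/\sqrt K\to x\in\mathbb R$, then $\liminf\Delta/\sqrt K\ge\phi_\alpha(x)$.*

**Theorem 6.** *For all $K,T,\alpha$,*

$$\delta/4\le K-\alpha-L^*\le2\delta.$$

*As $T\to\infty$, uniformly over all $K>\alpha\ge1$,*

$$K-\alpha-L^*=(1+o(1))\,\Psi.$$

(Proof) Let $w=\tau+\delta$, so that $w\delta=\alpha m$. Since $m(\tau+m)>\alpha m$, we have $\delta<m$ and hence $w>\alpha$.

For an integer $u\ge w$, put $D=D_{u-\alpha}$, $\mu=\mathbb ED=\alpha m/u$ and $q=u-\tau\ge1$. Corollary 1 becomes

$$
\mathbb E\min\{D,q\}\le\Delta\le\mathbb E\max\{D,q-1\}. \tag{9}
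$$

When $D\ge1$, we have $\min\{D,q\}\ge qD/(q+D-1)$. Under the size-biased law $xP\{D=x\}/\mu$, the mean of $D-1$ is at most $2\mu$ by (4). Applying Jensen's inequality under that law, and bounding the maximum in (9) by a sum, we get

$$
\frac{q\mu}{q+2\mu}\le\Delta\le\mu+q-1. \tag{10}
$$

For $u=\lceil w\rceil$ we have $\delta/2\le\mu\le\delta\le q<\delta+1$. This proves the first claim.

For the second claim, Jensen's inequality and the choice $u=w$ give

$$
\delta\le\Psi\le\delta\,\mathbb E\max\{\Gamma/\alpha,1\}\le\delta\Bigl(1+\frac1{2\sqrt\alpha}\Bigr). \tag{11}
$$

Take any sequence of parameters with $T\to\infty$. It suffices to find a subsequence on which $\Delta/\Psi\to1$. So assume that $\delta/w\to\kappa\in[0,\infty]$ and that $\alpha$ is constant or tends to infinity. Since $T=w-\delta+m-\alpha\le w+w\delta$, we have $\max\{w,\delta\}\to\infty$.

*Case $\kappa=0$.* Here $\tau\sim w\to\infty$. Taking $u=\tau$ gives $\Psi\le\alpha m/\tau\sim\delta$. Also $\Delta\le\alpha m/\tau$, by Theorem 4 if $T\ge m$, and by $\Delta\le m$ and $\tau<\alpha$ otherwise. In (10), take $q=\lceil\sqrt{w\delta}\,\rceil$. Then $\mu\sim\delta=o(q)$, so $\Delta\ge(1-o(1))\delta$. With (11), this gives $\Delta\sim\Psi\sim\delta$.

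*Case $\kappa=\infty$.* Here $\Delta\ge m-T>-\tau\sim\delta$. With $u=\lceil\sqrt{w\delta}\,\rceil$, both $\Delta$ and $\Psi$ are at most $\alpha m/u+u-\tau\sim\delta$. Again $\Delta\sim\Psi\sim\delta$.

*Case $0<\kappa<\infty$ and $\alpha\to\infty$.* Take $u=\lceil w\rceil$, so that $\mu\sim q\sim\delta\to\infty$. By (4), the variance of $D$ is at most $\mu+\mu^2/\alpha=o(\delta^2)$. So $\Delta\sim\delta$ by (9), and $\Psi\sim\delta$ by (11).

*Case $0<\kappa<\infty$ and $\alpha$ constant.* Here $m\to\infty$, and $\tau/\sqrt m$ has a finite limit $x$. The function $\phi_\alpha$ is positive and $1$-Lipschitz, so $\Psi\sim\sqrt m\,\phi_\alpha(x)$. Fix $v>0$ and apply Corollary 1 with $N=\lceil v\sqrt m\,\rceil$. The beta-binomial representation shows that $D_N/\sqrt m\to\Gamma/v$ in distribution, and the second moments are bounded by (4). Hence

$$\limsup\Delta/\sqrt m\le\mathbb E\max\{\Gamma/v,\,v-x\}.$$

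Take the infimum over $v$. Proposition 1 gives the matching lower bound. □

**Remark 2.** The proof shows that $\Psi$ can be replaced by the simpler $\delta$ except in the last case. For $\alpha=1$ and $T=K$, we have $\delta\sim\sqrt K$, while $\Delta\sim\phi_1(0)\sqrt K$ with

$$\phi_1(0)=\min_{v>0}\bigl(v+e^{-v^2}/v\bigr)\approx1.37.$$

## 5. A Variation on the Model and Comparison of the Bounds

### 5.1. Unknown Number of Lossless Arms

It is asked in [1] whether the player can profit from knowing $\alpha$. Reservoir uses neither $\alpha$ nor $T$. By Theorem 3, this knowledge is therefore worthless for tail probabilities. By Theorem 4, it saves at most $(2d^2+3d^3)/(T+1)$ expected mistakes when $T\ge m$, which is $O(T^{-3})$ for fixed $K$. Nevertheless, the saving is not always zero.

**Proposition 2.** *Let $\alpha\le K-2$ and $T\ge m^3\binom K\alpha$. No player minimizes the worst-case expected number of mistakes both for $\alpha$ and for $K-1$ lossless arms.*

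(Proof) Take a player who is optimal for $K-1$ lossless arms, where the value is less than $1$. Under zero losses, it must follow with positive probability some sequence $i_1,\dots,i_T$ with $i_T\ne i_{T-1}$. Otherwise, polluting $I_{T-1}$ in round $T$ would force a mistake.

Let $N=T-m+1\le T-1$, and let $t>N$ be the first round with $i_t\ne i_N$. Consider the $K-1$ cards held by the arms other than $i_N$ after successes on $i_1,\dots,i_N$. With positive probability, MarkedDeck$(N)$ marks only cards among these, including that of $i_t$, and the player chooses $i_1,\dots,i_t$. Then $X_N=0$ and $M\ge1$.

So the inequality $M\ge\min\{X_N,m\}$ from (2) is strict with positive probability. By Lemma 1 and Theorem 5, $\mathbb EM>m-d=L^*$. □

### 5.2. Comparison

Table 1 sets the new values beside the bounds of [1].

**Table 1:** Earlier and new results.

| Quantity | Bounds in [1] | This paper |
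|---|---|---|
| Coefficient of $1/T$ in $\Delta$ | between $\alpha$ and $\bigl(\sum_{j=\alpha}^{K-1}\sqrt j\bigr)^2$ | $\alpha(K-\alpha)$ |
| Exact $L^*$ | for $\alpha=K-1$ | for every $\alpha$ and $T\ge m^3\binom K\alpha$ |
| $L^*(K,2K,1)$ | between $(K-1)/2$ and $K-1-o(1)$ | $K-2+o(1)$ |
| $L^*(K,K,1)$ | between $(K-1)/2$ and $K-O(1)$ | $K-(\phi_1(0)+o(1))\sqrt K$ |
| Minimax $P\{M\ge j\}$ | an upper bound | exact for all parameters |
| Survival game | exact for $k=1$ | exact for all $k$ |

## 6. Concluding Remarks

Measuring time in successes turns the noise-free bandit game into one that can be solved exactly. This gives all minimax tail probabilities of the $T$-round game, its exact value for long horizons, and its asymptotic value uniformly in $K$ and $\alpha$.

We have not determined the exact expected number of mistakes for every short horizon. Some condition on $T$ is necessary in (1): for $\alpha=1$ and $T=K$, the formula would give $\Delta=(K-1)/3$, whereas $\Delta=\Theta(\sqrt K)$. Our threshold is polynomial in $K$ when $\alpha$ or $K-\alpha$ is fixed, but exponential when both are proportional to $K$. The smallest horizon from which (1) holds remains unknown.

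## Appendix A. Proof of Proposition 1

We must show that $\liminf\Delta/\sqrt K\ge\phi_\alpha(x)$ when $\alpha$ is fixed, $K\to\infty$ and $(T-m)/\sqrt K\to x$.

(Proof) The player draws a uniformly random order $a_1,\dots,a_K$ of the arms and advances in it only after a mistake. This is the strategy used against oblivious adversaries in Sec. 5.2 of [1].

Take any sequence of deterministic adversaries, and let $W=m-M\ge0$. We show that $\liminf\mathbb EW/\sqrt K\ge\phi_\alpha(x)$. We may assume that this lower limit is finite and, passing to a subsequence, that it is a limit. Fix $\epsilon\in(0,1)$, and put $n=\lceil\epsilon K\rceil$ and $J=K-n$. We bound $W$ in two ways, both in terms of the density of clean arms among the last $n$.

Let $t_j$ be the round in which $a_j$ is first chosen, with $t_j=T+1$ if $a_j$ is not reached. Let $C_j$ be the set of arms outside $\{a_1,\dots,a_{j-1}\}$ that are clean in round $t_j$. Both are determined by $a_1,\dots,a_{j-1}$. Let $\xi_j$ be the indicator of $a_j\in C_j$, and put

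$$p_j=\mathbb E[\xi_j\mid a_1,\dots,a_{j-1}]=\frac{|C_j|}{K-j+1}.$$

From $|C_{j+1}|\le|C_j|-\xi_j$ we get $p_{j+1}\le p_j-(\xi_j-p_j)/(K-j)$, and so

$$\xi_j-jp_{j+1}+(j-1)p_j\ge\frac K{K-j}(\xi_j-p_j).$$

Summing over $j\le J$ gives

$$
S:=\sum_{j=1}^J\xi_j\ge Jp_{J+1}+Z,\qquad Z=\sum_{j=1}^J\frac K{K-j}(\xi_j-p_j). \tag{A.1}
$$

The terms of $Z$ are martingale differences, so $\mathbb EZ=0$ and $\mathbb EZ^2\le\epsilon^{-2}\,\mathbb ES$.

Each reached arm with $\xi_j=1$ gives a success, and at most $K-M$ arms are not reached. Hence $S\le(T-M)+(K-M)$ and $\mathbb ES=O(\sqrt K)$. It follows that $Z/\sqrt K\to0$ in probability. By (A.1), the variable $V_K=\sqrt K\,p_{J+1}$ has bounded mean. Passing to a further subsequence, $V_K$ converges in distribution to some $V\in[0,\infty)$.

By Markov's inequality, $M\ge J$ with probability tending to $1$. On this event $a_1,\dots,a_J$ are all reached, so $S\le T-M=T-m+W$. With (A.1), this gives the first bound:

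$$
W/\sqrt K\ge(1-\epsilon)V_K-x-o_P(1), \tag{A.2}
$$

where $o_P(1)$ tends to $0$ in probability.

For the second bound, read the order backwards from $a_K$, and let $R$ be the position at which the $\alpha$th member of $C_{J+1}$ appears. Put $R=n$ if $|C_{J+1}|<\alpha$. Fewer than $\alpha$ of the last $R-1$ arms are lossless, so one of $a_1,\dots,a_{K-R+1}$ is lossless. Thus $M\le K-R$, that is,

$$
W\ge R-\alpha. \tag{A.3}
$$

Given $a_1,\dots,a_J$, the members of $C_{J+1}$ occupy a uniformly random subset of the last $n$ positions. For fixed $y>0$, their number among the last $\lfloor y\sqrt K\rfloor$ positions is hypergeometric. Along any sequence of values $V_K\to v\ge0$, its law converges to the Poisson law with mean $yv$. The conditional probability of $R>y\sqrt K$ therefore converges to

$$P\{\mathrm{Poisson}(yv)<\alpha\}=P\{\Gamma>yv\}.$$

So $(V_K,R/\sqrt K)$ converges in distribution to $(V,\Gamma/V)$, where $\Gamma$ is independent of $V$ and $\Gamma/0=\infty$.

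By (A.2), (A.3) and Fatou's lemma,

$$
\lim\frac{\mathbb EW}{\sqrt K}\ge\mathbb E\max\Bigl\{\frac\Gamma V,\;(1-\epsilon)V-x\Bigr\}\ge(1-\epsilon)\,\phi_\alpha(x).
$$

For the last step, condition on $v=(1-\epsilon)V$ and use

$$\max\{(1-\epsilon)\Gamma/v,\;v-x\}\ge(1-\epsilon)\max\{\Gamma/v,\;v-x\}.$$

Letting $\epsilon\to0$ completes the proof. □
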